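# A short proof of the linear description of the lot-sizing polytope with continuous start-up costs and high demands

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the single-item lot-sizing problem with unit production capacity and continuous start-up costs, in the case where no demand exceeds the capacity and the total demand forces production in every period. Escalante, Marenco and Varaldo described the convex hull of the feasible solutions in this case, by a reduction to the theorem of Barany, Van Roy and Wolsey on uncapacitated lot-sizing. We give a self-contained proof by induction on the number of periods. Its one idea is to multiply the two variables of each period by a common factor. There are $n$ factors and only $n-1$ quantities to keep fixed, so a point can be moved in two opposite directions until some period can be removed. The proof uses no objective function, dual solution, extended formulation or analysis of facets, and it also yields the uncapacitated theorem.

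**Keywords** Lot-sizing · Continuous start-up · Convex hull proofs

## 1 Introduction

This note concerns the lot-sizing problem with *continuous start-up* costs, as formulated by Escalante et al. (2015). One machine of capacity 1 must cover the nonnegative demands $d_t$ of the periods $T=\{1,\dots,p\}$, starting with no inventory. A start-up is charged when the machine produces in a period and did not run at full capacity in the preceding one.

Let $x_t$, $y_t$ and $a_t$ be the production, set-up and start-up variables of period $t$. For any vector $v$ we write $v_{ij}=v_i+\dots+v_j$, an empty sum being zero. The feasible solutions are defined by

$$
\begin{aligned}
0\le x_t&\le y_t && t\in T, &&\text{(1a)}\\
a_1&=y_1, && &&\text{(1b)}\\
a_{t+1}&\ge y_{t+1}-x_t && t\in T\setminus\{p\}, &&\text{(1c)}\\
x_{1t}&\ge d_{1t} && t\in T, &&\text{(1d)}\\
y_t,\,a_t&\in\{0,1\} && t\in T, &&\text{(1e)}
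\end{aligned}
$$

and $P$ denotes their convex hull. We say that the demands are *high* if

$$
d_t\le 1\ \text{ for every } t\in T\qquad\text{and}\qquad d_{1p}>p-1. \tag{2}
$$

Theorem 10 of Escalante et al. (2015) describes $P$ completely, by means of their $(k_0,M)$-inequalities, when (2) holds and $d_1<1$. Their proof complements the production variables, reverses time, and then invokes the description of the uncapacitated lot-sizing polytope by the $(\ell,S)$-inequalities. The difficulty therefore lies in that description, which is due to Barany et al. (1984).

The uncapacitated theorem has several proofs. Those of Barany et al. (1984) and van Hoesel et al. (1991) construct optimal dual solutions. One can also project the plant location formulation of Krarup and Bilde (1977), for which Bärmann and Schneider (2021) give a constructive convex hull proof. The shortest proof known to us follows a technique of Lovász (1979); see Pochet and Wolsey (1995, 2006). It relies on the dimension of the polytope, normalizes an arbitrary objective function, distinguishes cases by the signs of its coefficients, and reads off a pair $(\ell,S)$. Exchange arguments then show that all optimal solutions satisfy the corresponding inequality with equality.

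We prove the description of $P$ under (2) without any of these steps. Apart from two immediate ways of removing a period, the induction uses only the fact that $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution.

Several ingredients are borrowed. The complemented variables come from Escalante et al. (2015). Grouping the inequalities by positive parts is the usual separation rule for both families. Moving along a line until a new constraint becomes tight is the device behind Carathéodory's theorem and the iterative methods of Lau et al. (2011). What we add is the period-by-period rescaling that makes this count work, which we have not seen used for these polytopes.

Section 2 contains the induction, stated for an auxiliary polytope. Section 3 identifies $P$, for high demands, with a face of that polytope. Section 4 offers closing comments, and the Appendix follows the proof through a small instance.

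## 2 An auxiliary polytope

Fix an integer $n\ge0$ and real numbers $0=E_0\le E_1\le\dots\le E_n$. We write $r^+=\max\{r,0\}$, and $\mathbf 1$ is the vector of ones.

**Definition 1** Let $X$ be the set of points $(u,z)\in\mathbb R^n_+\times\{0,1\}^n$ such that $u_{1k}\le E_k$ for every $k$, and $z_i=1$ whenever $u_i>0$. For $(u,z)\in\mathbb R^{2n}_+$ and $k\in\{0,\dots,n\}$, let

$$
H_k(u,z)=\sum_{i\le k}u_i+\sum_{i>k}\bigl(u_i-(E_i-E_k)z_i\bigr)^+ .
$$

Thus $H_k$ has one nonnegative term for each period. Multiplying $u_i$ and $z_i$ by the same nonnegative factor multiplies the term of period $i$ by that factor. We put no upper bound on $z$ in the next result, so that such rescalings are allowed.

**Proposition 1** *If $(u,z)\in\mathbb R^{2n}_+$ satisfies*

$$
H_k(u,z)\le E_k\qquad k\in\{0,\dots,n\}, \tag{3}
$$

*then $(u,z')\in\operatorname{conv}(X)$ for some $z'\le z$.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. To *delete* period $i$ is to discard $u_i$, $z_i$, $E_i$ and the inequality with $k=i$. The other inequalities only lose a nonnegative term, so the induction hypothesis applies. After its $z$-variables are lowered, the shortened point is a convex combination of points $(\bar u,\bar z)$ of the set $X$ for the remaining periods.

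**Case 1** $u_i=0$ for some $i$.

Delete period $i$, and extend each $(\bar u,\bar z)$ by $\bar u_i=\bar z_i=0$. The extended points lie in $X$ because $E_{i-1}\le E_i$, and their combination is the required point. ◊

**Case 2** $z_n\ge1$.

Since $u_{1n}=H_n(u,z)\le E_n$, we have $u_n=\theta(E_n-u_{1,n-1})$ for some $\theta\in[0,1]$. Delete period $n$, and extend each $(\bar u,\bar z)$ by

$$
\bar u_n=\theta(E_n-\bar u_{1,n-1}),\qquad \bar z_n=1 .
$$

The extended points lie in $X$ because $\bar u_{1,n-1}\le E_{n-1}\le E_n$. The extension is affine, so their combination has the values $(u_n,1)$ in period $n$, as required. ◊

**Case 3** $u_i>0$ for every $i$, and $z_n<1$.

For $\lambda\in\mathbb R^n_+$, let $w(\lambda)$ be the point with values $(\lambda_iu_i,\lambda_iz_i)$ in each period $i$. Every $H_k(w(\lambda))$ is a linear form in $\lambda$. The form with $k=0$ is zero, since $H_0(u,z)\le0$ forces all its terms to vanish. The $n-1$ forms with $1\le k\le n-1$ are constant along some line through $\mathbf 1$ in $\mathbb R^n$.

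Let $I$ be the part of this line where $\lambda\ge0$ and $\lambda_nz_n\le1$. For $\lambda\in I$, the point $w(\lambda)$ satisfies (3) for all $k<n$. It also satisfies (3) for $k=n$, because $r\le r^+$ gives

$$
\sum_{i=1}^n\lambda_iu_i=H_n(w(\lambda))\le H_{n-1}(w(\lambda))+(E_n-E_{n-1})\lambda_nz_n\le E_n .
$$

As every $u_i$ is positive, this also shows that $I$ is bounded. Hence $I$ is a closed segment containing $\mathbf 1$, and at each endpoint some $\lambda_i=0$ or $\lambda_nz_n=1$. So $(u,z)=w(\mathbf 1)$ is a convex combination of two solutions of (3) that fall under Case 1 or Case 2. The conclusion holds for both, and it is preserved by convex combinations. ◊ □

It remains to restore the bounds on $z$ and to write (3) in linear form.

**Theorem 1** *If $0=E_0\le\dots\le E_n$, then $\operatorname{conv}(X)$ is the set of points $(u,z)\in\mathbb R^n_+\times[0,1]^n$ satisfying*

$$
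u_{1k}+\sum_{i\in A}\bigl(u_i-(E_i-E_k)z_i\bigr)\le E_k\qquad k\in\{0,\dots,n\},\ A\subseteq\{k+1,\dots,n\}. \tag{4}
$$

*Proof* Let $(u,z)\in X$. If $z_i=0$ for all $i\in A$, the left-hand side of (4) equals $u_{1k}\le E_k$. Otherwise, let $m$ be the last period of $A$ with $z_m=1$. The left-hand side is then at most $u_{1m}-(E_m-E_k)\le E_k$. Hence (4) is valid.

Conversely, let $(u,z)\in\mathbb R^n_+\times[0,1]^n$ satisfy (4). Taking for $A$ the periods $i>k$ with $u_i>(E_i-E_k)z_i$ gives (3). By Proposition 1, $(u,z')\in\operatorname{conv}(X)$ for some $z'\le z$. Setting one $z$-variable to 1 maps $X$ into itself, and hence maps $\operatorname{conv}(X)$ into itself. By convexity we may therefore raise each $z'_i$ in turn to $z_i\le1$ without leaving $\operatorname{conv}(X)$. □

## 3 The polytope $P$ for high demands

We first recall the inequalities of Escalante et al. (2015), in the form they take under (2).

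**Definition 2** For $k_0\in T$ and $M\subseteq\{k_0,\dots,p-1\}$, let $A=\{k_0,\dots,p-1\}\setminus M$. The *$(k_0,M)$-inequality* is

$$
x_{1,k_0-1}+\sum_{i\in A}\bigl(x_i+(i-k_0+1-d_{k_0i})\,a_{i+1}\bigr)\ \ge\ d_{1,k_0-1}+|A|. \tag{5}
$$

**Theorem 2** [Escalante et al. (2015), Theorem 10] *Assume that $d_t\le1$ for every $t\in T$ and that $d_{1p}>p-1$. Then $P$ consists of the points $(x,y,a)\in[0,1]^{3p}$ with $y=\mathbf 1$ and $a_1=1$ that satisfy (1a), (1d) and all the $(k_0,M)$-inequalities (5).*

*Proof* Take $n=p$ and define

$$
E_t=t-d_{1t},\qquad u_t=1-x_t,\qquad z_t=a_{t+1}\ \ (t<p),\qquad z_p=1 .
$$

By (2), $0=E_0\le\dots\le E_p<1$, and (1d) reads $u_{1t}\le E_t$. In a feasible solution we therefore have $0\le u_t<1$ for every $t$, which forces $y=\mathbf 1$ and $a_1=1$. Constraint (1c) then reads $z_t\ge u_t$. For binary $z_t$, this says exactly that $z_t=1$ whenever $u_t>0$. The feasible solutions thus correspond to the points of $X$ with $z_p=1$, and $P$ corresponds to the face $z_p=1$ of $\operatorname{conv}(X)$.

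By Theorem 1, this face is described by $u\ge0$, $z\in[0,1]^p$, $z_p=1$ and the inequalities (4). These are of three kinds.

- For $k=p$, inequality (4) is (1d) with $t=p$.
- For $k<p$ and $p\notin A$, inequality (4) is (5) with $k_0=k+1$, since $E_i-E_k=i-k_0+1-d_{k_0i}$.
- For $p\in A$, inequality (4) is redundant: as $z_p=1$, its left-hand side is at most $u_{1p}-(E_p-E_k)\le E_k$.

Every inequality (5) arises in the second item. Finally, $u\ge0$ means $x\le\mathbf 1$, and the other constraints listed in the statement are valid for $P$. □

*Remark 1* The hypotheses in Escalante et al. (2015) are $0<d_t\le1$, $d_1<1$ and $k_{\rm prod}=p$. The last of these means $d_{1p}>p-1$, so Theorem 2 covers all their instances. The equations $y=\mathbf 1$ and $a_1=1$ are implicit in their statement: they are the equation system of their Theorem 1, and they are imposed at the start of their proof.

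*Remark 2* The theorem of Barany et al. (1984) is also a consequence of Theorem 1. Consider uncapacitated lot-sizing with demands $D_j\ge0$, production $q_j$, set-ups $v_j$, stocks $s_\ell=q_{1\ell}-D_{1\ell}$, and no initial or final stock. Put

$$
u_i=q_{n+1-i},\qquad z_i=v_{n+1-i},\qquad E_k=D_{n+1-k,\,n}.
$$

The feasible plans are the points of $X$ with $u_{1n}=E_n$, so their convex hull is a face of $\operatorname{conv}(X)$. On this face, (4) with $k=n-\ell$ and $S=\{n+1-i:i\in A\}$ is the $(\ell,S)$-inequality

$$
\sum_{j\in S}q_j\le\sum_{j\in S}D_{j\ell}\,v_j+s_\ell .
$$

## 4 Conclusions and open problems

For high demands, the description of $P$ reduces to a count of dimensions. Once $z_n\le1$, the last inequality of (3) follows from the one before it. The first inequality survives every rescaling. This leaves $n-1$ conditions on $n$ scale factors, which is the freedom the induction needs.

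Our argument does not cover the case $d_{1p}\le p-1$. There the machine may stay idle, the set-up variables are no longer all fixed, and (1c) links consecutive periods. We leave open whether a rescaling of this kind gives a complete description of $P$ for some of those instances.

## Appendix: An example

Let $p=3$ and $d=(0.8,0.8,0.8)$, so that $(E_1,E_2,E_3)=(0.2,0.4,0.6)$. The point $x=(0.9,0.8,0.7)$, $y=\mathbf 1$, $a=(1,1,0.5)$ corresponds to

$$
(u;z)=(0.1,\,0.2,\,0.3;\ 1,\,0.5,\,1),
$$

which satisfies (3).

- Case 2 deletes period 3, with $\theta=1$.
- Case 3 applies to the two remaining periods. Here $H_1(w(\lambda))=0.1\lambda_1+0.1\lambda_2$, so $I$ joins $\lambda=(2,0)$ to $\lambda=(0,2)$.
- The endpoints give $(0.2,0;\,2,0)$ and $(0,0.4;\,0,1)$, each with weight $1/2$. The first has $z_1=2$, which shows why Proposition 1 has no upper bound on $z$. Lowering this value to 1 leaves two feasible points.
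- Restoring period 3 gives $(0.2,0,0.4;\,1,0,1)$ and $(0,0.4,0.2;\,0,1,1)$. Their average has $z'=(0.5,0.5,1)$, and we reach $z$ by setting $z_1=1$ in the second point.

In the original variables, the given point is the midpoint of two feasible solutions with $y=\mathbf 1$. One has $x=(0.8,1,0.6)$ and $a=(1,1,0)$, and the other has $x=(1,0.6,0.8)$ and $a=(1,1,1)$.
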